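# The Exact Cost of Mistrust in Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations often pass personal data to other parties, who use it for decisions that cannot be foreseen. A fair representation limits the unfairness of all such decisions. The resulting loss, relative to a trusted party with the raw data, is the *cost of mistrust*. McNamara, Ong and Williamson bounded this cost by reconstruction error, under Lipschitz assumptions on the target and sensitive variables. We remove these assumptions and find the exact minimax cost of mistrust for every atomless input distribution and every fairness tolerance. One explicit representation, built without knowledge of the target, attains it. On every task this representation retains a fraction $(1+t^2)/2$ of the best fair decision's advantage over a coin toss, where $t$ is the tolerated share of the unfairness in the raw data. This fraction is optimal, and deterministic representations guarantee no positive fraction. The construction can also refine any given fair representation, giving a bound that is never worse than the Lipschitz bound. For $m$ sensitive variables and tolerance $\alpha$, we show that the best fraction that can be guaranteed is $\Theta(\alpha+1/\sqrt m)$.

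## 1 Introduction

A record collected for one purpose is often reused for many. The same credit file may inform decisions about a mortgage, a tenancy and a job. Whoever releases the file would like all of these decisions to be fair, and would also like the file to stay useful for each of them.

We work in the governance model of McNamara, Ong and Williamson [1]. A *data producer* converts an *input variable* $X$ into a *cleaned variable* $X_f$. A *data user* turns $X_f$ into a *decision variable* intended to predict a *target variable* $Y$, which the producer does not see. A *data regulator* requires every possible decision to treat the groups of a *sensitive variable* $S$ almost equally.

The price of this arrangement is its cost of mistrust. The theorem on this cost in [1] states that if $p(Y=1|X=x)$ and $p(S=1|X=x)$ are Lipschitz for a distance $d$, with constants $l_Y$ and $l_S$, then

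$$\mathrm{Cost}(f)\le (l_Y+\lambda l_S)\,\mathbb E[d(X,f(X))], \tag{1}$$

where $\lambda$ is the weight of fairness in the risk. A producer who does not know $Y$ cannot check the hypothesis on $Y$, and fairness may force the reconstruction error to be large. Without smoothness, [1] guarantees only that the user does as well as by rejecting everyone.

We determine what the producer can promise with no assumption on the task.

1. **Cost of mistrust**: We give one representation and a bound on its cost for all tasks. For every atomless input distribution, no equally fair representation has a better bound (Theorem 1). Randomization is necessary (Theorem 2).
2. **Smooth tasks**: Any fair representation can be refined so that it satisfies a single bound implying both (1) and our new upper bound as special cases (Theorem 3).
3. **Target utility**: We find the exact fraction of a trusted, equally fair user's advantage that can be retained on all tasks at once (Theorem 4).
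4. **Several sensitive variables**: We find this fraction, up to a universal constant, for any number of overlapping sensitive variables (Theorem 5).

As in [1], our guarantees concern the population distribution. Unlike [1], we let the representation be random and take values outside the input space.

Section 2 reviews earlier work and Section 3 states the results. Section 4 discusses implementation, Section 5 concludes, and Section 6 contains the proofs.

## 2 Background

Fair representations were introduced by Zemel et al. [2]. The cost of mistrust [1, 3] is based on the combined risk of Menon and Williamson [4]. Later work gave lower bounds on the error of any fair decision [5] and finite-sample certificates of fairness [6]. Lechner et al. [7] showed that parity cannot be guaranteed under arbitrary changes of the input distribution. We keep that distribution fixed and let the target vary.

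When the target is known, mistrust can be free. Agarwal and Deshpande [8] construct, for a given target, a randomized fair representation as accurate as the best fair classifier. Strack and Yang [9] describe the signals independent of a protected attribute through couplings of the group distributions, and characterize the best signal for a given decision problem. Different tasks generally call for different couplings. He, Sandomirskiy and Tamuz [10] give a setting in which one signal is best for all tasks, and Ercan [11, Section 29] classifies when this happens. We ask how much must be lost when one representation has to serve every task. To our knowledge, the minimax value of this loss has not been determined before.

Several of our ingredients are known. Releasing an independent draw from each group is a standard proof of the functional representation lemma (see [12], and [13] for versions that permit some leakage through randomized disclosure). Splitting the inputs by the sign of $p(S=1|X)-p(S=1)$ is used by Divol and Gaucher [14] for fair prediction without access to $S$. Comparing the independent coupling with the best one is the idea behind the correlation gap [15], and our level-set computation is in the style of Hoeffding's covariance identity. Treating a representation as a decomposition of the prior into posteriors, which leads to a linear program, follows [16, 17].

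Theorem 5 also uses the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [18], and the squared-cosine density. The latter is the classical minimizer of Fisher information on an interval [19], and similar densities appear in recent work on vector balancing.

## 3 Theoretical guarantees for representations serving every task

### 3.1 Group fairness and risk

Let $X$ have distribution $P$ on a standard Borel space, and let $S$ and $Y$ be binary with $0<p(S=1)<1$. We write $\mu(g)=\int g\,d\mu$ and $g_\pm=\max(\pm g,0)$.

A *representation* $f$ is a Markov kernel into a standard Borel space. Its output $X_f$ is independent of $(Y,S)$ given $X$. A decision $\hat Y$ made from $X$ is described by $h(x)=p(\hat Y=1|X=x)$. Its statistical parity is

$$SP(\hat Y,S):=p(\hat Y=1|S=1)-p(\hat Y=1|S=0)=P(uh),$$

where

$$u(x):=\frac{p(S=1|X=x)-p(S=1)}{p(S=1)\,p(S=0)}.$$

The largest statistical parity attainable from the raw data is $\Delta:=P(u_+)=P(u_-)$.

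**Definition 1 (Fair representation).** A representation $f$ is *$\alpha$-fair* if every decision made from $X_f$ has $|SP|\le\alpha$. Equivalently, $\mathbb E\big|\mathbb E[u(X)|X_f]\big|\le2\alpha$.

Except in Section 3.5 we assume $0\le\alpha<\Delta$, since otherwise $X$ itself may be released.

**Definition 2 (Task and combined risk [1, 4]).** A *task* consists of a target $Y$ and parameters $c_Y,c_S\in[0,1]$ and $\lambda\ge0$. Let

$$R_Y(\hat Y):=c_Y\,p(\hat Y=1,Y=0)+(1-c_Y)\,p(\hat Y=0,Y=1),$$

define $R_S$ likewise, and let $R_{YS}:=R_Y-\lambda R_S$.

Write $\mathbf 0$ and $\mathbf 1$ for the constant decisions. Expanding the definition gives $R_{YS}(\hat Y)=R_{YS}(\mathbf 0)-P(gh)$, where

$$g(x):=p(Y=1|X=x)-c_Y-\lambda\big(p(S=1|X=x)-c_S\big).$$

Every measurable $g$ with $|g|\le\frac12$ arises from a task with $\lambda=0$ and $c_Y=\frac12$.

**Definition 3 (Cost of mistrust [1]).** Let $\hat Y^*$ and $\hat Y_f^*$ minimize $R_{YS}$ among decisions made from $X$ and from $X_f$ respectively. Then $\mathrm{Cost}(f):=R_{YS}(\hat Y_f^*)-R_{YS}(\hat Y^*)$.

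In terms of $g$,

$$\mathrm{Cost}(f)=P(g_+)-V_f(g),\qquad V_f(g):=\mathbb E\big[(\mathbb E[g(X)|X_f])_+\big].$$

**Definition 4 (Gains).** The *gains* of a decision $\hat Y$ over the two constant decisions are $a:=R_{YS}(\mathbf 0)-R_{YS}(\hat Y)$ and $b:=R_{YS}(\mathbf 1)-R_{YS}(\hat Y)$.

The gains of $\hat Y^*$ are $a=P(g_+)$ and $b=P(g_-)$. Every representation has $\mathrm{Cost}(f)\le\min(a,b)$. The bound $\mathrm{Cost}(f)\le a$ is the one given in [1] for tasks that are not smooth.

### 3.2 Guaranteeing the cost of mistrust without smoothness

Our representation hides each individual beside a decoy. Let $\nu_\pm$ be the probability measures $u_\pm P/\Delta$.

**Definition 5 (Decoy representation $f_\alpha$).** Let $t:=\alpha/\Delta$. If $u(x)=0$, release $x$. Otherwise release $x$ with probability $t$, and with probability $1-t$ release an ordered pair:

- if $u(x)>0$, draw $x'\sim\nu_-$ and release $(x,x')$;
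- if $u(x)<0$, draw $x'\sim\nu_+$ and release $(x',x)$.

For $a,b\ge0$ and $\tau\in[0,1]$, let

$$M_\tau(a,b):=\min\Big\{a,\ b,\ (1+\tau)\frac{ab}{a+b}\Big\},\qquad M_\tau(0,0):=0.$$

**Theorem 1 (Tight bound on the cost of mistrust).** Let $t=\alpha/\Delta$ and $\tau\in[0,1]$.

(i) The representation $f_\alpha$ is $\alpha$-fair. For every task having a minimizer $\hat Y^*$ with $|SP(\hat Y^*,S)|\le\tau\Delta$ and gains $a,b$,

$$\mathrm{Cost}(f_\alpha)\le(1-t)\,M_\tau(a,b).$$

(ii) Suppose $P$ is atomless. For every $\alpha$-fair representation $f$ and every $r>0$, there is such a task with $a=rb>0$ and

$$\mathrm{Cost}(f)\ge(1-t)\,M_\tau(a,b).$$

Part (i) applies to every task, with $\tau=|SP(\hat Y^*,S)|/\Delta$. Part (ii) shows that the same representation is minimax optimal for all $\tau$ and all ratios $a/b$. If the trusted user's decision meets the regulator's tolerance, we may take $\tau=t$ and obtain

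$$\mathrm{Cost}(f_\alpha)\le\Big(1-\frac{\alpha^2}{\Delta^2}\Big)\frac{ab}{a+b}.$$

No such bound holds for the deterministic representation functions of [1].

**Theorem 2 (Randomization is necessary).** Suppose $P$ is atomless and $f$ is deterministic and $\alpha$-fair. Then some task has a minimizer with $SP(\hat Y^*,S)=0$ and gains $a=b>0$, and yet $\mathrm{Cost}(f)=a$.

### 3.3 Guaranteeing the cost of mistrust for smooth tasks

On a very smooth task, a representation with small reconstruction error may do better than $f_\alpha$. The producer can keep this benefit by starting from such a representation $f$ and drawing decoys conditionally on $X_f$.

Let $P_z$ be the distribution of $X$ given $X_f=z$, and let $h^*$ describe $\hat Y^*$. Put

$$a(z):=P_z(g_+),\qquad b(z):=P_z(g_-),\qquad \tau(z):=\left|\frac{P_z(u_+h^*)}{P_z(u_+)}-\frac{P_z(u_-h^*)}{P_z(u_-)}\right|,$$

with $\tau(z):=0$ if a denominator vanishes.

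**Theorem 3 (Refining any representation).** Let $\alpha_f$ be the largest statistical parity attainable from $X_f$. Suppose $\alpha_f\le\alpha$ and let $t:=(\alpha-\alpha_f)/(\Delta-\alpha_f)$. There is an $\alpha$-fair representation $f'$ such that, for every task,

$$\mathrm{Cost}(f')\le(1-t)\,\mathbb E\big[M_{\tau(X_f)}(a(X_f),b(X_f))\big]\le(1-t)\,\mathrm{Cost}(f).$$

Under the hypotheses of (1), the right side is at most $(1-t)(l_Y+\lambda l_S)\,\mathbb E[d(X,f(X))]$.

For constant $f$, the first inequality is Theorem 1(i). Refinement can help even when $\alpha=\alpha_f$. For example, it at least halves the contribution of each $z$ with $\tau(z)=0$ and $a(z)=b(z)$.

### 3.4 Guaranteeing target task utility

A regulator may impose the constraint $|SP|\le\alpha$ on a trusted user directly, instead of through a penalty. We now compare with that user.

**Definition 6 (Advantage and retention).** The *advantage* of a decision over a fair coin toss is $\mathrm{Adv}(\hat Y):=(a+b)/2=P(g(h-\frac12))$. Let $\mathrm{Adv}_\alpha$ be the largest advantage of a decision made from $X$ with $|SP|\le\alpha$. The *retention* of $f$ is the infimum of $\mathrm{Adv}(\hat Y_f^*)/\mathrm{Adv}_\alpha$ over tasks with $\mathrm{Adv}_\alpha>0$.

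**Theorem 4 (Tight guarantee for target task utility).** Let $t=\alpha/\Delta$. For every task, and every decision $\hat Y$ with $|SP(\hat Y,S)|\le\alpha$ and gains $a,b\ge0$,

$$R_{YS}(\hat Y^*_{f_\alpha})-R_{YS}(\hat Y)\le(1-t)\,M_t(a,b).$$

Consequently $f_\alpha$ has retention at least $(1+t^2)/2$. If $P$ is atomless, no $\alpha$-fair representation has larger retention.

Taking $\lambda=0$ and $c_Y=\frac12$, we find that for every target,

$$\text{best accuracy from }X_{f_\alpha}-\tfrac12\ \ge\ \frac{1+t^2}{2}\Big(\text{best accuracy from $X$ with }|SP|\le\alpha\ \ -\tfrac12\Big).$$

Taking $c_Y=p(Y=1)$ gives the same statement for balanced accuracy.

### 3.5 Guaranteeing utility with several sensitive variables

Let $S_1,\dots,S_m$ be non-constant binary sensitive variables. They may overlap arbitrarily and need not be determined by $X$. In Definitions 1 and 6 we now require $|SP(\cdot,S_j)|\le\alpha$ for every $j$.

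**Theorem 5 (Optimal order of retention).** There is a universal constant $c>0$ such that the following hold for all $\alpha\in[0,1]$.

(i) For every distribution of $(X,S_1,\dots,S_m)$, some $\alpha$-fair representation has retention at least $\max(\alpha,\,c/\sqrt m)$.

(ii) For every $m\ge2$, there is a distribution for which every $\alpha$-fair representation has retention at most $2\alpha+1/\sqrt m$.

The loss does not depend on the size or dimension of the input space, and it grows like $\sqrt m$ although the variables may define $2^m$ subgroups. The proof of (i) covers every bounded $g$, so the risk may include a penalty for each $S_j$.

Part (i) relies on the recent preprint [18]. Using Talagrand's earlier theorem [20] in its place gives $c/\sqrt{m\log(m+2)}$ by the same proof.

## 4 Practical approach

Suppose $S$ is one of the attributes in $X$. Then $\Delta=1$, and $\nu_+$ and $\nu_-$ are the distributions of the two groups. The producer pairs a record with a fresh, independent record from the other group and lists the two in group order. Nothing has to be trained or estimated. In general the producer needs $p(S=1|X)$, and can then obtain decoys from $P$ by rejection sampling.

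On a pair $(x,x')$, the optimal decision is to accept when $g(x)/u(x)>g(x')/u(x')$. For $\lambda=0$ this is the cost-sensitive Bayes classifier for $Y$ given $X_f$, so the user faces an ordinary supervised learning problem.

The guarantees concern a single release. Releasing one individual twice with different decoys, or visibly reusing decoys, can expose the real record. A decision also depends on the decoy drawn, and we make no claim about individual fairness. Theorem 5(i) is an existence result and does not give an efficient algorithm.

## 5 Conclusion and future work

We found the exact minimax cost of mistrust for one binary sensitive variable, with no smoothness assumption, and a simple representation that attains it. The same construction refines any representation covered by the earlier Lipschitz bound. For several sensitive variables we found the optimal order of the retained advantage.

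It remains open to make the construction for several variables efficient and to find its exact constant. Other natural questions concern a positive tolerance on disparate impact, and a producer who has only a finite pool of decoys.

## 6 Proofs of theoretical guarantees

### 6.1 One sensitive variable

We use two properties of $M_\tau$. First, directly from its definition,

$$FH\le M_\tau(F,H)\quad\text{if }F,H\in[0,1]\text{ and }F+H\le1+\tau. \tag{2}$$

Second, $ab/(a+b)=\min_{q\in[0,1]}\big((1-q)^2a+q^2b\big)$, so $M_\tau$ is an infimum of linear forms with non-negative coefficients. It is therefore non-decreasing and positively homogeneous, and for integrable $F_s,H_s\ge0$,

$$\int M_\tau(F_s,H_s)\,ds\le M_\tau\Big(\int F_s\,ds,\int H_s\,ds\Big). \tag{3}$$

We analyze decoys for a general input distribution $Q$ with $\Delta_\pm:=Q(u_\pm)>0$. Let $\nu_\pm:=u_\pm Q/\Delta_\pm$ and $0\le w\le\min(\Delta_+,\Delta_-)$. *Pairing with weight $w$* means that an input with $\pm u(x)>0$ is paired as in Definition 5 with probability $w/\Delta_\pm$. All unpaired inputs are released unchanged.

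For bounded $g$, put $\rho:=g/u$ on $\{u\ne0\}$ and

$$(F_s,H_s):=\begin{cases}\big(\nu_+(\rho>s),\ \nu_-(\rho>s)\big)&s>0,\\[2pt] \big(\nu_-(\rho<s),\ \nu_+(\rho<s)\big)&s<0.\end{cases}$$

**Lemma 1 (Value of pairing).** Under $Q$, pairing with weight $w$ has value

$$V(g)=Q(g_+)-w\int_{\mathbb R}F_sH_s\,ds. \tag{4}$$

In particular $V(\pm u)=\Delta_\pm-w$. If $h$ is a decision with $h=1$ on $\{g>0\}$ and $h=0$ on $\{g<0\}$ almost surely, and $|\nu_+(h)-\nu_-(h)|\le\tau$, then

$$Q(g_+)-V(g)\le\frac{w}{\min(\Delta_+,\Delta_-)}\,M_\tau\big(Q(g_+),Q(g_-)\big). \tag{5}$$

*Proof.* Let $x\sim\nu_+$ and $x'\sim\nu_-$ be independent, and put $A=\rho(x)$ and $B=\rho(x')$. We have $gQ=\Delta_+\rho\,\nu_+$ on $\{u>0\}$ and $gQ=-\Delta_-\rho\,\nu_-$ on $\{u<0\}$. Hence $A$ and $B$ are integrable, and a decision $k$ on pairs contributes $w\,\mathbb E[(A-B)k(x,x')]$ to the value. The maximum of this over $k$ is $w\,\mathbb E(A-B)_+$.

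The best decision on unpaired inputs contributes $Q(g_+)-w(\mathbb EA_++\mathbb EB_-)$. Checking the four sign patterns gives

$$A_++B_--(A-B)_+=\min(A_+,B_+)+\min(A_-,B_-).$$

By independence, the right side has expectation $\int F_sH_s\,ds$. This proves (4). For $g=\pm u$ we have $\rho=\pm1$, so the integral equals $1$.

For $s>0$ we have $F_s\le\nu_+(h)$ and $H_s\le1-\nu_-(h)$. For $s<0$ we have $F_s\le\nu_-(h)$ and $H_s\le1-\nu_+(h)$. In both cases $F_s+H_s\le1+\tau$. Moreover,

$$\int F_s\,ds=\mathbb EA_++\mathbb EB_-\le\frac{Q(g_+)}{\min(\Delta_+,\Delta_-)},\qquad \int H_s\,ds=\mathbb EA_-+\mathbb EB_+\le\frac{Q(g_-)}{\min(\Delta_+,\Delta_-)}.$$

Now (5) follows from (2), (3) and (4). ∎

**Proof of Theorem 1.** (i) The representation $f_\alpha$ is pairing with $Q=P$ and $w=(1-t)\Delta$. By Lemma 1, $V(\pm u)=t\Delta=\alpha$, so it is $\alpha$-fair. Since $SP(\hat Y^*,S)=\Delta(\nu_+(h^*)-\nu_-(h^*))$, the cost bound is (5).

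(ii) Choose $F,H>0$ with $F=rH$ and $\max\{F,H,(F+H)/(1+\tau)\}=1$. Then $M_\tau(F,H)=FH$.

As $\nu_\pm$ are atomless, there are measurable maps $\chi_\pm$ carrying them to the uniform distribution on $[0,1)$. For independent uniform $\omega_\pm\in[0,1)$, let

$$T_+:=\{u>0,\ (\chi_++\omega_+)\bmod1<F\},\qquad T_-:=\{u<0,\ (\chi_-+\omega_-)\bmod1<H\}.$$

Consider the task $g_\omega:=\kappa u\,1_{T_+\cup T_-}$, where $\kappa=p(S=1)p(S=0)/2$, so that $|g_\omega|\le\frac12$. For every $\omega$, the gains of its minimizers are $a=\kappa\Delta F$ and $b=\kappa\Delta H$.

Any $h$ equal to $1$ on $T_+$ and $0$ on $T_-$ is a minimizer. For such $h$ we can give $\nu_+(h)$ any value in $[F,1]$ and $\nu_-(h)$ any value in $[0,1-H]$. Since $F+H-1\le\tau$, some minimizer has $|SP|\le\tau\Delta$.

Fix an output $z$ of $f$ and write $\Delta_\pm(z):=P_z(u_\pm)$. As functions of $\omega$, the variables $I:=P_z(u_+1_{T_+})$ and $J:=P_z(u_-1_{T_-})$ are independent. They lie in $[0,\Delta_+(z)]$ and $[0,\Delta_-(z)]$, with means $F\Delta_+(z)$ and $H\Delta_-(z)$.

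The function $(I-J)_+$ is convex in each variable. Its expectation can only increase if each variable is replaced by one with the same mean supported on the endpoints of its interval. Thus

$$\mathbb E_\omega(I-J)_+\le F(1-H)\Delta_+(z)+FH\big(\Delta_+(z)-\Delta_-(z)\big)_+.$$

We average over $z$. The mean of $\Delta_+(z)$ is $\Delta$, and the mean of the last positive part is $V_f(u)\le\alpha$. So

$$\mathbb E_\omega V_f(g_\omega)\le\kappa\big(F(1-H)\Delta+FH\alpha\big)=a-(1-t)\kappa\Delta FH.$$

For some $\omega$, the cost is therefore at least $(1-t)\kappa\Delta FH=(1-t)M_\tau(a,b)$. ∎

**Proof of Theorem 2.** Since $P$ is atomless, there are nested finite partitions that generate the Borel sets and whose cells $C$ all satisfy $P(|u|1_C)\le\Delta/2$.

Suppose that in each partition, any two distinct cells had $P_z(C)P_z(C')=0$ for almost every $z$. Then every $1_C(X)$, and hence $u(X)$, would almost surely be a function of $X_f$. This contradicts $\alpha<\Delta$. So there are disjoint cells $C,C'$ with $\mathbb E[P_{X_f}(C)P_{X_f}(C')]>0$. Let

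$$g(x):=\tfrac12\big(1_C(x)P_{f(x)}(C')-1_{C'}(x)P_{f(x)}(C)\big).$$

Because $f$ is deterministic, $\mathbb E[g(X)|X_f]=0$. Hence

$$\mathrm{Cost}(f)=a=b=\tfrac12\,\mathbb E[P_{X_f}(C)P_{X_f}(C')]>0.$$

For $\beta\in[-1,1]$, let $h$ equal $1$ on $C$, $0$ on $C'$, and $(1+\beta\,\mathrm{sign}\,u)/2$ elsewhere. This is a minimizer, and

$$2SP=P\big(u(1_C-1_{C'})\big)+\beta\,P\big(|u|1_{(C\cup C')^c}\big).$$

The first term has absolute value at most $\Delta$, and the coefficient of $\beta$ is at least $\Delta$. So some $\beta$ gives $SP=0$. ∎

**Proof of Theorem 3.** Let $\Delta_\pm(z):=P_z(u_\pm)$ and $\delta(z):=\min(\Delta_+(z),\Delta_-(z))$. Since $\delta=\Delta_+-(\Delta_+-\Delta_-)_+$, we have $\mathbb E\,\delta(X_f)=\Delta-\alpha_f$.

The representation $f'$ draws $z=X_f$ and releases it together with the result of pairing under $Q=P_z$ with weight $(1-t)\delta(z)$. If $\delta(z)=0$ it releases $z$ and $x$, which incurs no cost.

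Applying Lemma 1 conditionally on $z$ gives

$$V_{f'}(\pm u)=\Delta-(1-t)(\Delta-\alpha_f)=\alpha,$$

so $f'$ is $\alpha$-fair. Averaging (5) over $z$ gives the first inequality of the theorem. The second holds because $M_\tau(a,b)\le\min(a,b)$ and

$$\mathrm{Cost}(f)=\mathbb E\big[a(X_f)-(a(X_f)-b(X_f))_+\big]=\mathbb E\min(a(X_f),b(X_f)).$$

Under the hypotheses of (1), $g$ is Lipschitz with constant $l=l_Y+\lambda l_S$. If $g(z)\ge0$ then $g_-\le l\,d(\cdot,z)$, and otherwise $g_+\le l\,d(\cdot,z)$. Hence $\min(a(z),b(z))\le l\,P_z(d(\cdot,z))$. Averaging over $z$ gives the last claim. ∎

**Proof of Theorem 4.** We use the notation of Lemma 1 with $Q=P$. Let $a_0:=P(g_+1_{u=0})$ and $b_0:=P(g_-1_{u=0})$. Define

$$e_s:=(F_s+H_s-1-t)_+,\qquad F'_s:=F_s-e_s,\qquad H'_s:=H_s-e_s,$$

$$\bar a:=a_0+\Delta\int F'_s\,ds,\qquad\bar b:=b_0+\Delta\int H'_s\,ds.$$

Then $F'_s,H'_s\in[0,1]$ and $F'_s+H'_s\le1+t$. Also $\bar a-\bar b=P(g)=a-b$.

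We first show that $a\le\bar a$. Let $h$ describe $\hat Y$, so that $|\nu_+(h)-\nu_-(h)|\le t$. Writing $\rho$ as an integral of indicators gives

$$\begin{aligned}a=P(gh)\le a_0&+\Delta\int_0^\infty\big[\nu_+(h1_{\rho>s})-\nu_-(h1_{\rho>s})\big]ds\\&+\Delta\int_{-\infty}^0\big[\nu_-(h1_{\rho<s})-\nu_+(h1_{\rho<s})\big]ds.\end{aligned}$$

Each integrand is at most $F_s$. It is also at most $|\nu_+(h)-\nu_-(h)|+1-H_s\le1+t-H_s$. The minimum of these two bounds is $F'_s$. Hence $(\bar a,\bar b)=(a+\epsilon,b+\epsilon)$ for some $\epsilon\ge0$.

Next, $F_sH_s=F'_sH'_s+(1+t)e_s$, and so

$$F_s-(1-t)F_sH_s=F'_s-(1-t)F'_sH'_s+t^2e_s.$$

By (4), followed by (2) and (3),

$$V_{f_\alpha}(g)=a_0+\Delta\int\big[F_s-(1-t)F_sH_s\big]ds\ \ge\ \bar a-(1-t)M_t(\bar a,\bar b).$$

The function $(1-t)M_t$ is an infimum of linear forms whose two coefficients sum to at most $1$. Adding $\epsilon$ to both arguments therefore increases it by at most $\epsilon$. It follows that $V_{f_\alpha}(g)\ge a-(1-t)M_t(a,b)$, which is the first claim.

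The best decision with $|SP|\le\alpha$ has $a,b\ge0$, since constant decisions are fair. For this decision,

$$(1-t)M_t(a,b)\le(1-t^2)\frac{a+b}4=\frac{1-t^2}2\,\mathrm{Adv}_\alpha,$$

which gives the retention bound.

Conversely, apply Theorem 1(ii) with $\tau=t$ and $r=1$. The resulting task has $\mathrm{Adv}_\alpha=a$ and cost at least $(1-t^2)a/2$. ∎

### 6.2 Several sensitive variables

We use the following result, which is [18, Theorem 1] with $\varepsilon=\frac12$, written in terms of measures.

**Sparsification theorem (Reis and Rothvoss).** There is a universal constant $C_0$ with the following property. Let $P$ be a non-negative measure on a finite set $\Omega$, and let $W\subseteq\mathbb R^\Omega$ be a subspace of dimension at most $k$. Then some non-negative measure $\nu$, supported on at most $C_0k$ points, satisfies

$$\tfrac12P(|v|)\le\nu(|v|)\le\tfrac32P(|v|)\quad\text{for all }v\in W.$$

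We call $\nu$ a *sparsifier* for $W$. We will perturb sparsifiers without disturbing the fairness constraints, using the next lemma.

**Lemma 2 (Bounded noise in a subspace).** Let $L\subseteq\mathbb R^n$ be a subspace with orthogonal projection $\Pi$. There is a symmetric random vector $\xi\in L\cap[-1,1]^n$ with

$$\mathbb E|\langle\xi,y\rangle|\ge\frac{\|\Pi y\|_2}{2\pi}\quad\text{for all }y\in\mathbb R^n.$$

*Proof.* Assume $L\neq\{0\}$. Let $\xi$ have the density $q$ on $L$ that is proportional to $\prod_i\cos^2(\pi\xi_i/2)$ inside the cube and zero outside. This density is even and continuously differentiable.

We claim that $\mathbb E\sec^2(\pi\xi_i/2)\le2$ for each $i$. This is clear if $\xi_i$ vanishes on $L$. Otherwise $\xi_i$ has density $\ell(s)\cos^2(\pi s/2)$ on $(-1,1)$, where $\ell$ is a marginal of an even log-concave function. Marginals of log-concave functions are log-concave [21], so $\ell$ is even and non-increasing on $[0,1)$. Chebyshev's integral inequality gives

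$$\int_0^1\ell(s)\cos^2(\pi s/2)\,ds\ge\frac12\int_0^1\ell(s)\,ds,$$

which is the claim.

Fix a unit vector $\theta\in L$, and let primes denote derivatives along $\theta$. On a line parallel to $\theta$, the set $\{q>0\}$ is an interval, and $q'$ vanishes at its endpoints. Integrating the identity $(q')^2/q=q''-q(\log q)''$ along these lines gives

$$\int_{q>0}\frac{(q')^2}{q}=\frac{\pi^2}2\sum_i\theta_i^2\,\mathbb E\sec^2(\pi\xi_i/2)\le\pi^2.$$

By Cauchy–Schwarz, $\int|q'|\le\pi$. On each line, the maximum of $q$ is at most half the integral of $|q'|$. Hence the density of $\langle\xi,\theta\rangle$ is at most $\pi/2$, and

$$\mathbb E|\langle\xi,\theta\rangle|\ge\int_0^{1/\pi}(1-\pi s)\,ds=\frac1{2\pi}.$$

The lemma follows because $\langle\xi,y\rangle=\langle\xi,\Pi y\rangle$. ∎

Put $N:=2C_0(m+2)$ and $\gamma:=1/(216\pi\sqrt N)$. Then $\gamma\ge c/\sqrt m$ for a universal $c>0$.

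**Lemma 3 (Balanced decomposition).** Let $P$ be a positive measure on a finite set $\Omega$. Let $U\subseteq\mathbb R^\Omega$ be a subspace of dimension at most $m$. Call a non-negative measure $\mu$ *balanced* if $\mu(v)=0$ for all $v\in U$. If $P$ is balanced, then it is a finite sum of balanced measures $\mu_i$ such that

$$\sum_i|\mu_i(g)|\ge\gamma D(g)\quad\text{for all }g\in\mathbb R^\Omega,\qquad\text{where }D(g):=\min_{v\in U}P(|g-v|).$$

*Proof.* **Step 1: duality.** The balanced measures form a polyhedral cone. Let $\zeta_1,\dots,\zeta_J$ be non-zero generators, and let

$$\mathcal W:=\Big\{w\in\mathbb R_{\ge0}^J:\sum_jw_j\zeta_j\le P\Big\}.$$

This set is compact and convex. For $w\in\mathcal W$ the remainder $P-\sum_jw_j\zeta_j$ is balanced. So it suffices to find $w\in\mathcal W$ with $\sum_jw_j|\zeta_j(g)|\ge\gamma D(g)$ for all $g$.

Suppose there is none. By compactness, finitely many functions $g_1,\dots,g_K$ already exclude every $w$. The inequalities are affine in $w$, so by the minimax theorem one convex combination of them fails for every $w$. Absorbing its weights into the $g_k$ by homogeneity, we obtain

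$$\max_{w\in\mathcal W}\sum_jw_j\sum_k|\zeta_j(g_k)|<\gamma D,\qquad D:=\sum_kD(g_k).$$

Linear programming duality gives a function $\varphi\ge0$ on $\Omega$ with $P(\varphi)<\gamma D$ and $\zeta_j(\varphi)\ge\sum_k|\zeta_j(g_k)|$ for each $j$. By the triangle inequality,

$$\mu(\varphi)\ge\sum_k|\mu(g_k)|\quad\text{for every balanced }\mu. \tag{6}$$

**Step 2: one sparse measure for all $K$ functions.** Let $\nu_1$ be a sparsifier for the span of $U$ and $\varphi$. Let $r_k$ minimize $\nu_1(|r|)$ over $r\in g_k+U$, and put $R:=\sum_k|r_k|$. Then $P(R)\ge D$.

Let $\nu_2$ be a sparsifier for the span of $U$, $\varphi$ and $R$. The measure $\nu:=\nu_1+\nu_2$ has at most $N$ atoms, however large $K$ is.

For $v\in U$, the sparsifier bounds and the minimality of $r_k$ give

$$\nu_2(|v|)\le3\nu_1(|v|)\le3\nu_1(|r_k-v|)+3\nu_1(|r_k|)\le6\nu_1(|r_k-v|).$$

Hence $\nu_2(|r_k|)\le\nu_2(|r_k-v|)+\nu_2(|v|)\le6\nu(|r_k-v|)$. Minimizing over $v$ and summing over $k$,

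$$\sum_k\min_{v\in U}\nu(|g_k-v|)\ge\frac{\nu_2(R)}6\ge\frac D{12}. \tag{7}$$

**Step 3: a random balanced measure.** For $v\in U$ we have $|\nu(v)|\le3P(|v|)$. By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le3$ and $\nu(v)=P(\psi v)$ for all $v\in U$.

Apply Lemma 2, with coordinates indexed by the atoms of $\nu$, to the subspace

$$L:=\{\xi:\nu(\xi v)=0\text{ for all }v\in U\}.$$

With the resulting $\xi$, define

$$\mu_\xi:=(1+\xi)\nu+(3-\psi)P.$$

This measure is non-negative. It is balanced, since $\mu_\xi(v)=\nu(v)-P(\psi v)=0$ for $v\in U$. As $\mathbb E\xi=0$ and $\varphi\ge0$,

$$\mathbb E\,\mu_\xi(\varphi)\le\nu(\varphi)+6P(\varphi)\le9P(\varphi). \tag{8}$$

The orthogonal complement of $L$ consists of the vectors $(\nu(\{x\})v(x))_x$ with $v\in U$. Using in turn the symmetry of $\xi$, Lemma 2 and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E|\mu_\xi(g_k)|&\ge\mathbb E|\nu(\xi g_k)|\\&\ge\frac1{2\pi}\min_{v\in U}\Big(\sum_x\nu(\{x\})^2\,(g_k(x)-v(x))^2\Big)^{1/2}\\&\ge\frac1{2\pi\sqrt N}\min_{v\in U}\nu(|g_k-v|).\end{aligned}$$

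Summing over $k$ and applying (6), (7) and (8) gives $9P(\varphi)\ge D/(24\pi\sqrt N)$. That is, $P(\varphi)\ge\gamma D$, which contradicts Step 1. ∎

**Proof of Theorem 5.** Let $u_j$ be the function $u$ belonging to $S_j$, and write $\|g\|_f:=\mathbb E\big|\mathbb E[g(X)|X_f]\big|$. Then $2\,\mathrm{Adv}(\hat Y_f^*)=\|g\|_f$, and $f$ is $\alpha$-fair exactly when $\|u_j\|_f\le2\alpha$ for all $j$.

(i) Releasing $X$ with probability $\alpha$, and a blank symbol otherwise, is $\alpha$-fair and gives $\|g\|_f\ge\alpha P(|g|)$. This representation has retention at least $\alpha$. It remains to find one with retention at least $\gamma$.

Define

$$D_\alpha(g):=\inf_{\theta\in\mathbb R^m}\Big[P\Big(\Big|g-\sum_j\theta_ju_j\Big|\Big)+2\alpha\|\theta\|_1\Big].$$

For any decision $h$ and any $\theta$,

$$P\big(g(2h-1)\big)=P\Big(\big(g-\textstyle\sum_j\theta_ju_j\big)(2h-1)\Big)+2\sum_j\theta_jP(u_jh).$$

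Hence $2\,\mathrm{Adv}_\alpha\le D_\alpha(g)$. It suffices to find an $\alpha$-fair $f$ with $\|g\|_f\ge\gamma D_\alpha(g)$ for every bounded measurable $g$.

*Finite approximation.* Identify the input space with a Borel subset of $[0,1]$. Let $E_n$ be conditional expectation under $P$ given the $n$th dyadic partition. By martingale convergence, $E_ng\to g$ in $L_1(P)$ and $\delta_n:=\max_jP(|u_j-E_nu_j|)\to0$.

Let $\Omega$ consist of the cells of positive probability, with their probabilities as masses, and $2m$ extra points $j^+,j^-$ of unit mass. Define $\tilde u_j$ to be $E_nu_j$ on the cells, $\pm(\alpha+\delta_n)$ at $j^\pm$, and $0$ at the other extra points. Each $\tilde u_j$ has integral zero, so Lemma 3 applies to their span and gives measures $\mu_i$.

Let $f_n$ map an input in cell $C$ to the index $i$ with probability $\mu_i(C)/P(C)$. Since $\mu_i(\tilde u_j)=0$,

$$\|u_j\|_{f_n}=(\alpha+\delta_n)\sum_i|\mu_i(j^+)-\mu_i(j^-)|\le2(\alpha+\delta_n). \tag{9}$$

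Applying the inequality of Lemma 3 to $E_ng$, extended by zero to the extra points, gives

$$\begin{aligned}\|g\|_{f_n}&\ge\gamma\min_\theta\Big[P\Big(\Big|E_ng-\sum_j\theta_jE_nu_j\Big|\Big)+2(\alpha+\delta_n)\|\theta\|_1\Big]\\&\ge\gamma\big(D_\alpha(g)-P(|g-E_ng|)\big).\end{aligned} \tag{10}$$

*Passage to the limit.* Let $\Lambda_n$ be the law of the posterior distribution of $X$ given $X_{f_n}$. It has barycentre $P$, and $\|g\|_{f_n}=\int|\mu(g)|\,d\Lambda_n(\mu)$. The probability measures on $[0,1]$ form a compact metrizable space, so a subsequence of $\Lambda_n$ converges weakly to some $\Lambda$, again with barycentre $P$.

Along this subsequence, $\int|\mu(g)|\,d\Lambda_n\to\int|\mu(g)|\,d\Lambda$ for continuous $g$. All these functionals of $g$ are $1$-Lipschitz in $L_1(P)$, so the convergence extends to bounded measurable $g$.

Draw $\mu\sim\Lambda$ and then $X\sim\mu$, and let $f$ be the conditional law of $\mu$ given $X$. Then $\|g\|_f=\int|\mu(g)|\,d\Lambda$. Taking limits in (9) and (10) shows that $f$ is $\alpha$-fair and that $\|g\|_f\ge\gamma D_\alpha(g)$.

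(ii) Let $X=(G,B)$ be uniform on $\{1,\dots,m\}\times\{-1,1\}$, and let $S_j=1_{G=j}$. For $\sigma\in\{-1,1\}^m$, take the target $Y=1_{\sigma_GB=1}$ with $c_Y=\frac12$ and $\lambda=0$, so that $g=\sigma_GB/2$. The decision $\hat Y=Y$ has zero statistical parity for every $S_j$, and so $\mathrm{Adv}_\alpha=\frac14$.

Let $f$ be $\alpha$-fair. Put $w_j:=p(G=j|X_f)$ and $v_j:=\mathbb E[B1_{G=j}|X_f]$, so that $|v_j|\le w_j$. The condition $\|u_j\|_f\le2\alpha$ gives $\mathbb E|w_j-1/m|\le2\alpha/m$.

On task $\sigma$, the ratio $\mathrm{Adv}(\hat Y_f^*)/\mathrm{Adv}_\alpha$ equals $\mathbb E|\sum_j\sigma_jv_j|$. By Jensen's inequality, its average over uniform $\sigma$ is at most

$$\mathbb E\|v\|_2\le\mathbb E\|w\|_2\le\frac1{\sqrt m}+\sum_j\mathbb E\Big|w_j-\frac1m\Big|\le\frac1{\sqrt m}+2\alpha.$$

Some $\sigma$ therefore has ratio at most $1/\sqrt m+2\alpha$. ∎

## References

[1] D. McNamara, C. S. Ong and R. C. Williamson. Provably fair representations. arXiv:1710.04394, 2017.

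[2] R. Zemel, Y. Wu, K. Swersky, T. Pitassi and C. Dwork. Learning fair representations. *ICML*, 2013.

[3] D. McNamara, C. S. Ong and R. C. Williamson. Costs and benefits of fair representation learning. *AIES*, 2019.

[4] A. K. Menon and R. C. Williamson. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.

[5] H. Zhao and G. J. Gordon. Inherent tradeoffs in learning fair representations. *NeurIPS*, 2019.

[6] N. Jovanović, M. Balunović, D. I. Dimitrov and M. Vechev. FARE: Provably fair representation learning with practical certificates. *ICML*, 2023.

[7] T. Lechner, S. Ben-David, S. Agarwal and N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

[8] S. Agarwal and A. Deshpande. On the power of randomization in fair classification and representation. *FAccT*, 2022. arXiv:2406.03142.

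[9] P. Strack and K. H. Yang. Privacy-preserving signals. *Econometrica* 92(6):1907–1938, 2024.

[10] K. He, F. Sandomirskiy and O. Tamuz. Private private information. arXiv:2112.14356.

[11] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[12] A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[13] A. Zamani and M. Skoglund. Extended functional representation lemma: A tool for privacy, semantic representation, caching, and compression design. arXiv:2410.05033, 2024.

[14] V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. Preprint, 2024.

[15] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research* 60(1), 2012.

[16] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101(6), 2011.

[17] B. Rassouli and D. Gündüz. Optimal utility-privacy trade-off with total variation distance as a privacy measure. arXiv:1801.02505, 2018.

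[18] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[19] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9(6), 1981.

[20] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS* 108(2), 1990.

[21] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.
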